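# Optimal Dynamic Bidding for Online Ad Auctions with Overlapping Targeting Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a demand side platform that must deliver a given number of impressions to each of $n$ campaigns with overlapping targeting criteria, and that can revise its bids as random bid requests arrive. For supply curves with a positive slope, and possibly with jumps, we give a formula for the cost of an optimal dynamic strategy. Its additive error does not depend on the horizon, the number of targeting groups, or the distance to a degenerate instance. The formula shows that the problem decomposes into blocks of campaigns which merge and split over time. When time $t$ remains, an overlap joins two campaigns if $t^{-1/2}$ lies between their bid difference and the volume of the overlap. We give a strategy that is optimal up to the same error. We also show that repeatedly re-solving the static problem can have a regret that is of order $n$ times the optimal one.

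## 1 Introduction

A demand side platform (DSP) buys ad spaces on behalf of advertisers. Each contract, or campaign, specifies an audience and a number of impressions. The ad spaces are sold one at a time in second price auctions. Because audiences overlap, the DSP has to decide both how much to bid and which campaign to bid for.

Tillberg, Marbach and Mazumdar [15] solved this problem for deterministic supply. They showed that the campaigns split into components, each with a single bid value, and they obtained a tight lower bound on the cost. They left open the analysis of strategies that update bids as requests arrive, and suggested that such a strategy should need to tune only one bid per component.

With random arrivals, the optimal strategy solves a dynamic program whose state records the remaining demand of every campaign. For related problems, one knows how the regret of this strategy grows with the horizon $T$. We ask for its value, for a given market, set of contracts and horizon. The difficulty is that overlaps can be arbitrarily small and bids can be arbitrarily close. The static components are then unstable, and it is not clear which campaigns should be managed together.

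Our contributions are as follows.

a) We determine the optimal cost up to an additive error that is uniform in the horizon, the overlaps and the bid differences. It equals the static bound plus $\int_1^T\kappa(t)\,dt/t$. Here $\kappa(t)$ is a sum of single-campaign terms, one for each connected component of an explicit graph that changes with the remaining time $t$.

b) We give a strategy that attains this cost. Each campaign follows a precomputed delivery schedule and passes its current target rate to the static problem.

c) For a fixed market we obtain the exact coefficient of $\ln T$ in the optimal regret, and a necessary and sufficient condition for bounded regret.

d) We show that uneven schedules are necessary. In a simple market the optimal regret is asymptotic to $\frac14\ln T$, while every strategy that delivers evenly in expectation has regret $\Omega(n\ln T)$.

Section 2 reviews related work. Sections 3 and 4 give the model. Section 5 explains the main effect for two campaigns. Section 6 defines the decomposition, Section 7 the algorithm, and Section 8 states the results. Section 9 discusses their use in practice. Proofs are in the appendices.

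## 2 Related Work

We group earlier work by the setting it considers. Regret means expected cost in excess of the optimum in hindsight.

*Bidding for contracts:* The static problem, its components, and the mixing of two bids at a jump are from [15]. Kinnear, Mazumdar and Marbach [11] extend the model to contracts with deadlines.

*A single campaign:* This is the multisecretary problem. The optimal regret is bounded for finitely many prices [1], and is $\Theta(\log T)$ for a regular density [3, 12]. It can be of order $\log^2T$ when the support has a gap [18], and polynomial when the density vanishes [2]. A logarithmic formula therefore needs some growth condition on the supply curves.

*Many resources:* Bounded regret is known for finitely many request types [5, 16]. For continuous rewards, Jiang, Ma and Zhang [10] prove $O(\log^2T)$ regret without non-degeneracy, and $O(\log T)$ under a growth condition. Chen and Wang [6] analyze re-solving without the usual non-degeneracy conditions. These results bound the order of the regret.

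*Comparison with the optimal strategy:* The closest result is by Wang and Wang [17], who build on Jasin [9]. They show that re-solving is within a constant of optimal for smooth dynamic pricing problems, away from the boundary cases where the static solution degenerates. In our problem, re-solving can lose $\Omega(n\ln T)$ against the optimal strategy, and our error bound stays uniform through all degenerate cases. The paper [6] also cites a 2026 manuscript, *Online resource allocation: Logarithmic corrections and constant optimality gaps*, which we have not seen. We make no priority claim for the coefficient of $\ln T$ in a fixed non-degenerate market. For general online matching with non-identical arrivals, approximating the optimal value is PSPACE-hard [14].

*Techniques:* Our lower bound is an instance of martingale duality for stochastic control [4]. Martingales with steps of size $1/t$ are standard in the analysis of re-solving [9, 17]. Pooling along a connected graph, and keeping safety stocks, are familiar from queueing theory [8, 13]. The new ingredients are the decomposition that changes with the time scale, and the matching primal and dual constructions that follow it.

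## 3 Second Price Auction

We call the highest competing bid for a request its *price*. The DSP wins if its bid is at least the price, and it then pays the price. We assume that an impression for any campaign can also be bought outside the exchange at a fixed price, normalized to 1. Equivalently, a missing impression incurs a penalty of 1. Requests with a price above 1 can then be ignored.

## 4 Problem Definition

### 4.1 Campaigns and Targeting Groups

Campaign $i\in\{1,\dots,n\}$ requires $I_i\ge1$ impressions within a horizon $T\geq 1$. We put $\rho_i=I_i/T$. Each request belongs to one of finitely many targeting groups. The nonempty set $\mathcal B_j$ consists of the campaigns that can use group $j$.

Throughout, $t$ denotes the *remaining* time, so it runs from $T$ down to 0. We write $|x|$ for the $\ell_1$ norm and $x(B)=\sum_{i\in B}x_i$.

### 4.2 Supply Curves

Requests arrive as a stationary marked Poisson process. Those of group $j$ with price at most $b$ arrive at rate $D_j(b)$. The supply curves $D_j$ are known, non-decreasing and right-continuous. They vanish for $b<0$ and are constant for $b\ge1$. We choose the time unit so that $\sum_jD_j(1)\le1$.

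### 4.3 Dynamic Bidding Strategies

A strategy sees the group of each request, and chooses a campaign and a bid using the past and its own randomization. It must deliver exactly $I_i$ impressions to campaign $i$. Let $X_i(t)$ be the number still missing at time $t$.

Let $V$ be the infimum of the expected cost over all strategies. Let $H$ be the expected optimal cost when all requests and prices are known in advance. The optimal regret is $V-H$. A strategy is *evenly paced* if $\mathbb EX_i(t)=\rho_it$ for all $i$ and $t$.

### 4.4 Static Problem

Winning requests of group $j$ at rate $x\le D_j(1)$ costs at least
$$c_j(x)=\int_0^x\inf\{b:D_j(b)\ge s\}\,ds$$
per unit time. The static cost of a vector $y\ge0$ of delivery rates is
$$C(y)=\min_{x}\ \sum_jc_j\Big(\sum_ix_{ij}\Big)+\sum_i\Big(y_i-\sum_jx_{ij}\Big).\tag{1}$$
The minimum is over $x_{ij}\ge0$, $i\in\mathcal B_j$, with $\sum_ix_{ij}\le D_j(1)$ and $\sum_jx_{ij}\le y_i$. The second sum is the cost of outside purchases.

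As in [15], we assume that the exchange alone can supply the rates $\rho$. The optimality conditions of (1) at $y=\rho$ then give bids $p\in[0,1]^n$ and fractions $\gamma_{ij}\ge0$ with the following properties. Put
$$q_j=\max_{i\in\mathcal B_j}p_i,\qquad S_i(b)=\sum_j\gamma_{ij}D_j(b).$$
Then
$$\sum_{i\in\mathcal B_j}\gamma_{ij}=1,\qquad \gamma_{ij}>0\Rightarrow i\in\mathcal B_j\text{ and }p_i=q_j,\qquad S_i(p_i-)\le\rho_i\le S_i(p_i).\tag{2}$$
In words, each group is routed to its highest bidders, and $S_i$ is the supply routed to campaign $i$. We fix any pair $(p,\gamma)$ satisfying (2). Define
$$f(\lambda)=\sum_j\int_0^{\max_{i\in\mathcal B_j}\lambda_i}D_j(b)\,db,\qquad C^*=p\cdot\rho-f(p).$$
The number $TC^*$ is the lower bound of [15].

### 4.5 Regularity

**Assumption 1.** There are numbers $L\ge1$ and $K\ge\max(2,n,L)$ such that, for all $i$, $j$ and $b\in[0,1]$:

a) $\rho_i\ge1/K$, $\ p_i\ge1/K$, and $D_j(q_j+1/K)\le KD_j(q_j-1/K)$.

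b) $|S_i(b)-\rho_i|\ge\rho_i|b-p_i|/L$.

c) There are a set $Z_i\subset[0,1]$ of at most $K$ prices and a slope $\sigma_i\in[\rho_i/L,K]$, both independent of $b$, such that the curve $R_i$ obtained from $S_i$ by removing its jumps at $Z_i$ satisfies
$$|R_i(b)-R_i(p_i)-\sigma_i(b-p_i)|\le K(b-p_i)^2.$$

The parameter $K$ will enter our bounds only through $\ln K$. No lower bound is imposed on the volume of a group or a jump, on the difference between two bids, or on the distance from a bid to a jump.

For example, fix $\theta\in(0,1]$ and a finite set $Z\subset[\theta,1]$. Suppose the price distribution of each group consists of arbitrary atoms in $Z$ and a $\theta^{-1}$-Lipschitz density with values in $[\theta,\theta^{-1}]$. Then $p_i\ge\theta\rho_i$, and Assumption 1 holds for every targeting structure and every feasible $\rho$, with
$$L=1/\theta,\qquad K=\max\{n,\ |Z|,\ 2/(\theta^2\min_i\rho_i)\}.$$

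## 5 Two Campaigns with a Shared Targeting Group

We first describe a market that shows the main effect. Let $\omega\in[0,\frac12]$ and $\delta\in[0,\frac14]$. Campaign 1 has its own group with supply $(\frac12-\omega)b$. Campaign 2 has its own group with supply $b/2$. A third group, with supply $\omega b$, is shared. The required rates are $\rho_1=\frac14+\frac\delta2$ and $\rho_2=\frac14$.

The static bids are $p_1=\frac12+\delta$ and $p_2=\frac12$, and the shared group goes to campaign 1.

**Proposition 1.** *In this market,*
$$V-H=\frac{1+\delta}{2}\left[\ln T-\ln^+\frac{\omega}{\max(\delta,T^{-1/2})}\right]+O(1),$$
*where the error is bounded by an absolute constant.*

The proof is in Appendix E. The intuition is as follows. When time $t$ remains, each campaign has to correct its delivery rate by a random amount of order $t^{-1/2}$. Doing so by changing its bid costs order $1/t$ per unit time.

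The campaigns can cancel part of these corrections by passing shared impressions between them. This requires enough shared impressions, $\omega\gtrsim t^{-1/2}$. It also requires the bid difference to be smaller than the fluctuation of the bids, $\delta\lesssim t^{-1/2}$. So the campaigns are first separate, then pooled, and finally separate again.

One obstacle remains. Campaign 2 receives no shared impressions in the static solution, so it has none to give back. Our algorithm removes this obstacle by planning in advance to pass some shared impressions to campaign 2. The planned transfer can later be adjusted in either direction.

## 6 Structural Properties

We describe the adjustments available to the DSP by a directed multigraph on the nodes $0,1,\dots,n$. Node 0 stands for supply at a fixed price. Each arc $e$ has a *volume* $\varepsilon_e$ and a *gap* $\delta_e$.

| Adjustment | Arc | Volume $\varepsilon_e$ | Gap $\delta_e$ |
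|---|---|---|---|
| Pass impressions from $i$ to $k\ne i$ | $i\to k$ | $\sum_{j:k\in\mathcal B_j}\gamma_{ij}D_j(p_i)$ | $p_i-p_k$ |
| Buy more at a jump $z\in Z_i$, $z\ge p_i$ | $0\to i$ | unbought part of the jump | $z-p_i$ |
| Buy less at a jump $z\in Z_i$, $z\le p_i$ | $i\to0$ | bought part of the jump | $p_i-z$ |
| Buy outside the exchange | $0\to i$ | $1$ | $1-p_i$ |

Jumps of $S_i$ below $p_i$ are fully bought, and those above are unbought. A jump at $p_i$ has bought part $\rho_i-S_i(p_i-)$ and unbought part $S_i(p_i)-\rho_i$.

Let $E$ be the set of arcs with positive volume. Then $n\le|E|\le3K^2$, and all volumes and gaps lie in $[0,1]$. Let $a_e\in\mathbb R^n$ be $+1$ at the head of $e$ and $-1$ at its tail, with the coordinate of node 0 omitted. For $s\in\mathbb R^E$ put $As=\sum_es_ea_e$.

**Definition 1.** The *blocks* of a set $F\subseteq E$ are the connected components of $F$ on $\{0,\dots,n\}$, ignoring directions. Put
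$$\kappa(F)=\sum_{\text{blocks }B\not\ni0}\frac{\rho(B)}{2\sigma(B)}.$$
The set of arcs that are *open* at time $t$ is
$$E_t=\{e\in E:\ \delta_e\le t^{-1/2}\le\varepsilon_e\},$$
and we write $\kappa(t)=\kappa(E_t)$.

We measure the deviation from the static solution by
$$\Phi(u)=C(\rho+u)-C^*-p\cdot u,\qquad \Psi(v)=f(p+v)-f(p)-\rho\cdot v.$$
We write $O^*(x)$ for a quantity of absolute value at most $K^cx$, where $c$ is an absolute constant. The next three lemmas hold under Assumption 1 and are proved in Appendix A.

**Lemma 1.** *We have $0\le\kappa(F)\le nL/2$ and $0\le\kappa(F)-\kappa(F\cup\{e\})\le L/2$.*

**Lemma 2.** *For $u\ge-\rho$,*
$$\Phi(u)\le\min\Big\{|u|,\ \sum_i\frac{Lu_i^2}{2\rho_i}\Big\}.\tag{3}$$
*If moreover $u=r+As$ with $0\le s_e\le\varepsilon_e/K^2$ for all $e$, then*
$$\Phi(u)\le\sum_e\delta_es_e+\sum_i\frac{r_i^2}{2\sigma_i}+O^*(|r|^3).\tag{4}$$

**Lemma 3.** *If $\|v\|_\infty\le1/K$ and $p+v\le1$, then*
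$$\Psi(v)\le\frac12\sum_i\sigma_iv_i^2+K\sum_e\varepsilon_e(a_e\cdot v-\delta_e)^++K|v|^3.$$

## 7 Algorithm

### 7.1 Following a Schedule

A *schedule* is a piecewise continuous function $y:[0,T]\to\mathbb R^n$, with coordinates between two positive constants, such that $\int_0^Ty_i=I_i$. Put $\bar X_i(t)=\int_0^ty_i$. At time $t$ the DSP acts as follows.

1. It sets the target rates $Y_i(t)=y_i(t)X_i(t)/\bar X_i(t)$.
2. It takes an optimal solution $x$ of (1) for $Y(t)$, say the one of least Euclidean norm. Put $x_j=\sum_ix_{ij}$.
3. It allocates a request of group $j$ to campaign $i$ with probability $x_{ij}/x_j$. It randomizes between the bids $b_j=\inf\{b:D_j(b)\ge x_j\}$ and $b_j-1/T$ so as to win at rate $x_j$. It abstains if $x_j=0$ or the chosen bid is negative.
4. It buys outside impressions for campaign $i$ at random times, with intensity $Y_i(t)-\sum_jx_{ij}$.

Step 3 is the mixed strategy of [15]. The constant schedule $y=\rho$ gives $Y=X/t$, which is ordinary re-solving.

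**Proposition 2.** *For arbitrary supply curves, this strategy fulfils all contracts. The $X_i(t)$, $i=1,\dots,n$, are independent and binomial with parameters $I_i$ and $\bar X_i(t)/I_i$. The expected cost is at most*
$$TC^*+1+\int_0^T\mathbb E\,\Phi(Y(t)-\rho)\,dt.$$

The proof is in Appendix B. In particular, re-solving is evenly paced.

### 7.2 Construction of the Schedule

Let $M=K^{c_0}$, where $c_0$ is a sufficiently large absolute constant. For each arc put
$$\alpha_e=\varepsilon_e^{-2},\qquad\beta_e=\min(T,\delta_e^{-2}),\qquad W_e=[M\alpha_e,\ \beta_e/M].$$
Here $0^{-2}=\infty$, and $W_e$ may be empty. During $W_e$ we plan the flow
$$s_e(t)=\frac{g_e(t)}{\sqrt t},\qquad g_e(t)=\min\Big(\frac t{\alpha_e},\frac{\beta_e}t\Big)^{1/4},$$
and we set $s_e=0$ outside $W_e$. This flow exceeds the noise level $t^{-1/2}$ and stays below the volume of the arc. We offset it evenly over the longer interval $[0,\beta_e]$:
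$$r(t)=-\sum_e\mathbf 1\{t\le\beta_e\}\Big(\frac1{\beta_e}\int_0^Ts_e\Big)a_e,\qquad y(t)=\rho+As(t)+r(t).\tag{5}$$
By construction, $\int_0^Ty=I$. Positivity is checked in Appendix C.

## 8 Results

### 8.1 Optimal Cost

**Theorem 1.** *There is an absolute constant $c$ such that, under Assumption 1,*
$$\left|\,V-TC^*-\int_1^T\frac{\kappa(t)}t\,dt\,\right|\le cL|E|\ln K.$$
*The strategy with schedule (5) has expected cost at most $V+cL|E|\ln K$. Moreover,*
$$0\le H-TC^*\le nL/2,$$
*so the integral also gives the optimal regret up to an error of the same order.*

The upper bound is proved in Appendix C, the lower bound in Appendix D, and the bound on $H$ in Appendix E. The lower bound holds even if the DSP sees each price before it bids.

It rests on the following inequality, proved in Appendix B. For a request $\pi$ of group $j$ and price $P$, put
$$h(\lambda,\pi)=\big(\max_{i\in\mathcal B_j}\lambda_i-P\big)^+.$$

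**Proposition 3.** *Let the supply curves be arbitrary. Let $\lambda(t)\in[0,1]^n$ be the sum of a deterministic continuous function $\bar\lambda(t)$ and a mean-zero martingale, right-continuous in elapsed time. Consider a strategy, and suppose that either $\bar\lambda$ is constant or the strategy is evenly paced. Then its expected cost is at least*
$$TC^*+\mathbb E\sum_\pi\big[h(\lambda^{\rm old},\pi)-h(\lambda^{\rm new},\pi)\big]-\mathbb E\int_0^T\Psi(\lambda(t)-p)\,dt.\tag{6}$$
*The sum is over all requests, and $\lambda^{\rm old},\lambda^{\rm new}$ are the values just before and after the arrival of $\pi$.*

### 8.2 Fixed Markets

Now fix the supply curves and $\rho$, and let $T\to\infty$ with $\rho T$ integral. For all large $t$, the open arcs are exactly those with zero gap. Their blocks are the connected pieces of the static components, except that a piece is attached to node 0 if its bid equals 1 or lies at a jump of its supply. Theorem 1 therefore gives the following.

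**Corollary 1.** *Under Assumption 1,*
$$V-H=\kappa^*\ln T+O(1),\qquad\kappa^*=\sum_B\frac{D_B(p_B)}{2D_B'(p_B)}.$$
*Here $B$ ranges over the pieces not attached to node 0, $p_B$ is the common bid in $B$, and $D_B=\sum_{i\in B}S_i$. The optimal regret is bounded if and only if every piece bids at a jump of its supply or at the outside price.*

This makes the suggestion of [15] precise. Each connected piece contributes as much as one campaign with the aggregated supply curve, however many campaigns it contains. The result holds even if impressions can be passed in only one direction.

### 8.3 Cost of Even Pacing

Consider $n\ge2$ campaigns and $n$ groups, with $D_j(b)=b/n$, $\mathcal B_j=\{1,j\}$ and $\rho_i=1/(2n)$. Campaign 1 accepts every request, and each other campaign has its own audience.

**Proposition 4.** *In this market $V-TC^*=\frac14\ln T+O(n\ln n)$. For $T\ge n$, every evenly paced strategy, including re-solving, has expected cost at least*
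$$TC^*+\frac{n-1}{144}\big(\ln(T/n)-1\big).$$

The proof is in Appendix E.

## 9 Practical Considerations

### 9.1 Benchmark

The function $\kappa$ is piecewise constant with at most $2|E|$ breakpoints. Given a static solution, the benchmark of Theorem 1 is computed by sorting these points and finding connected components. Propositions 2 and 3 give upper and lower bounds for markets that do not satisfy Assumption 1.

### 9.2 Curse of Dimensionality

For the class of markets at the end of Section 4.5, we have $|E|\le n(n+|Z|+1)$, even with $2^n-1$ targeting groups. The schedule depends on the overlaps only through the pairwise volumes $\varepsilon_e$. The static problem (1) still has to be solved, but the dynamic program with its $\prod_i(I_i+1)$ states does not.

### 9.3 Scope

We assume known and stationary supply curves, and continuous updating of the bids. Assumption 1 excludes routed supply curves that are flat next to the static bid, and hence pure step functions. We have not optimized the absolute constants. The integral is at most $(nL/2)\ln T$, so it dominates the error only for long horizons.

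## 10 Conclusions

We determined the cost of optimal dynamic bidding with overlapping targeting criteria up to an additive error that is independent of the horizon, and gave a strategy that attains it. The static decomposition carries over to the dynamic problem, with blocks that depend on the remaining time. It remains open whether the error can be made linear in $n$, and what form the decomposition takes when the supply curves have to be learned.

## References

[1] A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9, 2019.

[2] O. Besbes, Y. Kanoria and A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.

[3] R. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*, 2024.

[4] D. Brown, J. Smith and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58, 2010.

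[5] P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66, 2020.

[6] Y. Chen and W. Wang. Beyond non-degeneracy: revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716.

[7] P. Dütting, M. Feldman and M. Molina. Optimal online stochastic matching. arXiv:2610.19866.

[8] J. M. Harrison and M. J. López. Heavy traffic resource pooling in parallel-server systems. *Queueing Systems* 33, 1999.

[9] S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62, 2014.

[10] J. Jiang, W. Ma and J. Zhang. Degeneracy is OK: logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.

[11] R. Kinnear, R. Mazumdar and P. Marbach. Optimal real-time bidding policies for contract fulfillment in second price auctions. arXiv:2012.10001.

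[12] G. Lueker. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29, 1998.

[13] C. Maglaras. Discrete-review policies for scheduling stochastic networks: trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* 10, 2000.

[14] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. arXiv:2102.10261.

[15] E. Tillberg, P. Marbach and R. Mazumdar. Optimal bidding strategies for online ad auctions with overlapping targeting criteria. arXiv:2004.07190.

[16] A. Vera and S. Banerjee. The Bayesian prophet: a low-regret framework for online decision making. *Management Science* 67, 2021.

[17] Y. Wang and H. Wang. Constant regret re-solving heuristics for price-based revenue management. arXiv:2009.02861.

[18] J. Zhang. Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.

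## A Proofs for Section 6

### A.1 Proof of Lemma 1

Each term $\rho(B)/(2\sigma(B))$ lies in $[0,L/2]$. Attaching a block to node 0 removes its term. Merging two other blocks replaces the sum of their terms by a weighted mean of them. In both cases the decrease lies in $[0,L/2]$. ∎

### A.2 Proof of Lemma 2

A *plan* specifies, for each group and price, the fraction of requests bought for each eligible campaign. It also specifies rates of outside purchases. A plan with delivery rates $y$ costs at least $C(y)$, so it suffices to construct cheap plans.

Let $Q_i(x)=\inf\{b\in[0,1]:S_i(b)\ge x\}$, with $\inf\emptyset=1$. In the *base plan*, campaign $i$ buys the cheapest $\rho_i$ of its routed supply. By (2), this plan costs
$$\sum_i\int_0^{\rho_i}Q_i=\sum_i\Big(p_i\rho_i-\int_0^{p_i}S_i\Big)=C^*.$$
Hence $\Phi(0)\le0$. The function $C$ is non-decreasing and 1-Lipschitz in each coordinate, and $p\in[0,1]^n$. So $\Phi$ is 1-Lipschitz for $|\cdot|$, and $\Phi(u)\le|u|$.

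Assumption 1b gives $Q_i(\rho_i+x)\le p_i+Lx/\rho_i$ for $x>0$, and the reverse inequality for $-\rho_i<x<0$. Therefore
$$\int_{\rho_i}^{\rho_i+u_i}(Q_i(x)-p_i)\,dx\le\frac{Lu_i^2}{2\rho_i}.\tag{7}$$
Letting each campaign buy the cheapest $\rho_i+u_i$ of its routed and outside supply proves (3).

For (4), first suppose $\|r\|_\infty\le K^{-7}$. We modify the base plan in three steps.

*Changing the bids.* For $0\le x\le K^{-7}$ put $d=x/\sigma_i+4Kx^2/\sigma_i^3$. Since $\sigma_i\ge K^{-2}$, we have
$$d\le2x/\sigma_i\le1/K,\qquad \sigma_id-Kd^2\ge x.$$
By Assumption 1c, $R_i$ has mass at least $x$ in $(p_i-d,p_i]$. It also has mass at least $x$ in $(p_i,p_i+d]$, unless $p_i+d>1$. In that case outside supply is cheaper than $p_i+d$.

If $r_i>0$, add the cheapest $r_i$ of the unbought mass of $R_i$ and the outside supply. If $r_i<0$, drop the most expensive $|r_i|$ of the bought mass of $R_i$. Integrating over $x$, the cost changes by at most $p_ir_i+r_i^2/(2\sigma_i)+O^*(|r_i|^3)$. Prices at most $p_i-1/K$ are not touched.

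*Arcs at node 0.* Buy or drop the amount $s_e$ at the price associated with $e$, proportionally across groups. The cost changes by $(p\cdot a_e+\delta_e)s_e$. At most a fraction $K^{-2}$ of any jump is dropped.

*Arcs between campaigns.* Let $e=(i\to k)$. Consider the requests routed to $i$ that are eligible for $k$ and have price at most $p_i-1/K$. By Assumption 1a, their rate is at least $\varepsilon_e/K$. Passing a fraction at most $1/K$ of them to $k$ realizes the flow $s_e$. All arcs can do this simultaneously, because $(n-1)/K+K^{-2}\le1$. The cost changes by $0=(p\cdot a_e+\delta_e)s_e$.

Adding the three changes gives (4).

If $\|r\|_\infty>K^{-7}$, then $\Phi(r+As)\le\Phi(As)+|r|$ and $|r|=O^*(|r|^3)$. So (4) follows from the case $r=0$. ∎

### A.3 Proof of Lemma 3

Let $\lambda=p+v$ and suppose $\gamma_{ij}>0$. Every $\lambda_k$ with $k\in\mathcal B_j$ is at most $q_j+1/K$. So Assumption 1a gives
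$$\int_0^{\max_{k\in\mathcal B_j}\lambda_k}D_j\le\int_0^{\lambda_i}D_j+KD_j(p_i)\sum_{k\in\mathcal B_j}(\lambda_k-\lambda_i)^+.$$
Multiply by $\gamma_{ij}$ and sum over $i$ and $j$. For $e=(i\to k)$ we have $\lambda_k-\lambda_i=a_e\cdot v-\delta_e$. Thus
$$\Psi(v)\le\sum_i\int_{p_i}^{\lambda_i}(S_i(b)-\rho_i)\,db+K\sum_{e\text{ between campaigns}}\varepsilon_e(a_e\cdot v-\delta_e)^+.$$
The integrand is $R_i(b)-R_i(p_i)$ plus the contribution of the jumps at $Z_i$. The first part integrates to at most $\sigma_iv_i^2/2+K|v_i|^3$. The second integrates to the sum of $\varepsilon_e(a_e\cdot v-\delta_e)^+$ over the jump arcs at $i$. ∎

## B Proofs of Propositions 2 and 3

### B.1 Proof of Proposition 2

The coordinate $X_i$ decreases by one at rate $X_iy_i/\bar X_i$, whatever the other coordinates are. So $X$ has the law of the process in which each missing impression of campaign $i$ is delivered independently with hazard rate $y_i/\bar X_i$. Such an impression is still missing at time $t$ with probability
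$$\exp\Big(-\int_t^Ty_i/\bar X_i\Big)=\bar X_i(t)/I_i.$$
This tends to 0 as $t\to0$, which proves the first two claims.

In group $j$, the strategy wins all requests with price at most $b_j-1/T$ and none with price above $b_j$. Its cost rate there is at most $c_j(x_j)+x_j/T$. Since $\sum_jx_j\le1$, the expected total cost is at most $1+\int_0^T\mathbb EC(Y(t))\,dt$. Finally, $\mathbb EY=y$ and $\int_0^T(y-\rho)=0$, so the linear term in the definition of $\Phi$ integrates to zero. ∎

### B.2 Proof of Proposition 3

If request $\pi$ is bought for campaign $i$, its price is at least $\lambda_i^{\rm new}-h(\lambda^{\rm new},\pi)$. An outside purchase costs $1\ge\lambda_i$. Let $\tau_{ik}$ be the time of the $k$th delivery to campaign $i$. Since $h\ge0$, the total cost is at least
$$\sum_i\sum_{k\le I_i}\lambda_i(\tau_{ik})-\sum_\pi h(\lambda^{\rm new},\pi).$$
Each $\tau_{ik}$ is a stopping time, so $\mathbb E\lambda_i(\tau_{ik})=\mathbb E\bar\lambda_i(\tau_{ik})$. Under either hypothesis, the double sum therefore has expectation
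$$\int_0^T\rho\cdot\bar\lambda\,dt=\mathbb E\int_0^T\rho\cdot\lambda\,dt.$$
The compensation formula for Poisson processes gives
$$\mathbb E\sum_\pi h(\lambda^{\rm old},\pi)=\mathbb E\int_0^Tf(\lambda)\,dt.$$
Now use $\rho\cdot\lambda-f(\lambda)=C^*-\Psi(\lambda-p)$. ∎

## C Proof of the Upper Bound in Theorem 1

Here and in Appendix D, the exponents hidden in $O^*$ do not depend on $c_0$. By choosing $c_0$ large, we can therefore make each term $O^*(M^{-1/4})$ below smaller than any prescribed power of $1/K$.

### C.1 Properties of the Schedule

The bound $g_e\le(t/\alpha_e)^{1/4}$ gives
$$s_e(t)\le\min\{t^{-1/4},\ M^{-1/4}\varepsilon_e\}.\tag{8}$$
The bound $g_e\le(\beta_e/t)^{1/4}$ gives $\int s_e\le4M^{-1/4}\beta_e^{1/2}$. Since $\beta_e\ge1$, it follows that
$$|r(t)|=O^*\big(M^{-1/4}\max(1,t)^{-1/2}\big).\tag{9}$$
We also have $\delta_e\le\beta_e^{-1/2}$ and $1/g_e\le(\alpha_e/t)^{1/4}+(t/\beta_e)^{1/4}$. Integrating arc by arc gives
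$$\sum_e\delta_e\int_0^Ts_e\,dt+\int_0^T\frac{|r(t)|}{\sqrt t}\,dt+\sum_e\int_{W_e}\frac{dt}{t\,g_e(t)}=O^*(M^{-1/4}).\tag{10}$$

By (8) and (9), $|y(t)-\rho|=O^*(\max(M,t)^{-1/4})$. In particular $\rho_i/2\le y_i\le2\rho_i$, so $y$ is a schedule. Also $\bar X_i(t)/t=\rho_i+O^*(t^{-1/4})$.

Put $\xi=Y(t)-y(t)$. By Proposition 2, its coordinates are independent and have mean zero. A binomial variable with mean $m$ has variance at most $m$ and fourth central moment at most $3m^2+m$. For $t\ge1$ we obtain
$$\mathbb E\xi_i^2\le\frac{y_i^2}{\bar X_i}\le\min\Big\{\frac{8\rho_i}t,\ \frac{\rho_i}t+O^*(t^{-5/4})\Big\},\qquad\mathbb E|\xi|^3=O^*(t^{-3/2}).\tag{11}$$

### C.2 Cost Near the Deadline

For $t<M$ we have $s(t)=0$, so $Y-\rho=\xi+r$. We apply (3).

For $t\le1$ it gives $\mathbb E\Phi(Y-\rho)\le|y|+|\rho|\le3$. For $1\le t<M$, together with (9) and (11), it gives $\mathbb E\Phi(Y-\rho)\le5nL/t$. These times contribute at most $3+5nL\ln M$.

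### C.3 Cost at Earlier Times

Fix $t\in[M,T]$ and let $F_t=\{e:t\in W_e\}\subseteq E_t$. Spread the noise over each block $B$ of $F_t$ by setting, for $i\in B$,
$$\zeta_i=\begin{cases}\sigma_i\,\xi(B)/\sigma(B),&0\notin B,\\0,&0\in B.\end{cases}$$
The vector $\xi-\zeta$ sums to zero on every block that does not contain 0. Hence $\xi-\zeta=A\eta$ for a signed flow $\eta$ on a spanning forest of $F_t$. Up to sign, $\eta_e$ is the sum of $\xi-\zeta$ over a side of $e$ not containing node 0. Therefore $|\eta_e|\le2|\xi|$.

Let $G$ be the event that $2|\xi|\le s_e(t)$ for all $e\in F_t$. On $G$ we write
$$Y-\rho=(\zeta+r)+A(s+\eta).$$
By (8), $0\le s_e+\eta_e\le2s_e\le\varepsilon_e/K^2$, so (4) applies. Outside $G$ we apply (4) to $Y-\rho=(\xi+r)+As$. Since $|\zeta|\le|\xi|$, in both cases
$$\Phi(Y-\rho)\le\sum_{B\not\ni0}\frac{\xi(B)^2}{2\sigma(B)}+2\sum_e\delta_es_e+O^*\big(|r||\xi|+|r|^2+|r|^3+|\xi|^3+|\xi|^2\mathbf 1_{G^c}\big).$$

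By (11), the first sum has expectation at most $\kappa(F_t)/t+O^*(t^{-5/4})$. For the last term we use $\mathbf 1_{G^c}\le\sum_{e\in F_t}2|\xi|/s_e$. With (9) and (11), this yields
$$\mathbb E\Phi(Y-\rho)\le\frac{\kappa(F_t)}t+2\sum_e\delta_es_e+O^*\Big(t^{-5/4}+\frac{|r|}{\sqrt t}+\sum_{e\in F_t}\frac1{t\,g_e}\Big).$$
By (10), all terms except the first integrate over $[M,T]$ to $O^*(M^{-1/4})$.

Within $[1,T]$, each arc belongs to $E_t\setminus F_t$ on a set of $dt/t$-measure at most $2\ln M$. So Lemma 1 gives
$$\int_M^T\frac{\kappa(F_t)}t\,dt\le\int_1^T\frac{\kappa(t)}t\,dt+L|E|\ln M.$$
We combine this with Section C.2 and Proposition 2, and use $n\le|E|$. The expected cost of the strategy is at most
$$TC^*+\int_1^T\frac{\kappa(t)}t\,dt+O(L|E|\ln K).\qquad∎$$

## D Proof of the Lower Bound in Theorem 1

Proposition 3 with $\lambda=p$ gives $V\ge TC^*$. By Lemma 1, this suffices if $T\le M$. Assume $T>M$. We construct a martingale $v$ with $v(T)=0$ and apply (6) to $\lambda=p+v$.

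### D.1 Construction of the Martingale

Using independent randomization, label each request with the campaign for which the base plan of Section A.2 buys it, or with 0 if it is not bought. Requests with label $i\ge1$ arrive at rate $\rho_i$. The labels do not depend on the strategy.

Call an arc $e$ *triggered* from the first moment at which $a_e\cdot v\ge\delta_e/2$. The set of *locked* arcs is
$$\Lambda_t=\{e:\ t\ge\alpha_e/M,\ \text{and either }t\le\delta_e^{-2}\text{ or }e\text{ is triggered}\}.$$
It contains $E_t$. The process moves according to the blocks of the locked set just before the current moment.

- In the block of node 0, the coordinates stay constant.
- In any other block $B$, all coordinates rise at rate $\rho(B)/(\sigma(B)t)$ as time elapses. They all drop by $1/(\sigma(B)t)$ when a request with label in $B$ arrives.

We halt the process permanently at $t=M$, or earlier if $\|v\|_\infty\ge1/(2K)$. The locked set changes only finitely often, so $v$ is well defined. It is an integral of a bounded predictable process against compensated Poisson processes, and hence a martingale.

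Each coordinate jumps by at most
$$K^2/t\le\tfrac12t^{-1/2}\le1/(2K).\tag{12}$$
Thus $\|v\|_\infty\le1/K$ at all times, and $\lambda\ge0$.

The quadratic variation of $v_i$ up to time $t$ is at most the sum of $K^4/\tau^2$ over the arrival times $\tau\ge\max(t,M)$. This Poisson sum has second moment $O^*(\max(t,M)^{-2})$. The Burkholder–Davis–Gundy inequality and Hölder's inequality give
$$\mathbb E\sup_{\tau\ge t}|v(\tau)|^k=O^*\big(\max(t,M)^{-k/2}\big),\qquad k=1,2,3,4.\tag{13}$$

Next we claim that
$$a_e\cdot v(t)\le\delta_e\qquad\text{whenever }t\ge\alpha_e/M.\tag{14}$$
This holds at time $T$. While $e$ is locked, its ends lie in one block, so $a_e\cdot v$ is constant. If $e$ is unlocked and $t\ge\alpha_e/M$, then
$$\delta_e>t^{-1/2}\quad\text{and}\quad a_e\cdot v<\delta_e/2.\tag{15}$$
Only one block jumps at a time, so by (12) a jump cannot take $a_e\cdot v$ above $\delta_e$. This proves (14). For the outside arcs we have $\alpha_e=1$, so (14) gives $\lambda\le1$ until the process is halted, and hence always.

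Define $\tilde\kappa(t)=\kappa(\Lambda_t)$ before the process is halted and $\tilde\kappa(t)=0$ afterwards. Put
$$J=\mathbb E\int_M^T\frac{\tilde\kappa(t)}t\,dt.$$
We show that, up to small errors, the integral in (6) is at most $J$ and the sum in (6) is at least $2J$.

### D.2 The Integral

We apply Lemma 3. The martingale isometry gives
$$\mathbb E\,\frac12\sum_i\sigma_iv_i(t)^2=\int_t^T\frac{\mathbb E\tilde\kappa(\tau)}{\tau^2}\,d\tau.$$
By Fubini's theorem, the integral of this expression over $t\in(0,T)$ equals $J$.

By (13), the cubic term integrates to $O^*(M^{-1/2})$. By (14), the term of arc $e$ vanishes unless $t<\alpha_e/M$. By (13), it then contributes
$$O^*\Big(\varepsilon_e\int_0^{\alpha_e/M}t^{-1/2}\,dt\Big)=O^*(M^{-1/2}).$$
Therefore
$$\mathbb E\int_0^T\Psi(v(t))\,dt\le J+O^*(M^{-1/2}).\tag{16}$$

### D.3 The Sum

All jumps of $\lambda$ are downward, so every term of the sum in (6) is nonnegative.

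Before the process is halted, consider a request of group $j$ and price $P$ whose label $i$ lies in a block $B\not\ni0$. It lowers $\lambda$ on $B$ by $\Delta=1/(\sigma(B)t)$. Its term equals $\Delta$ provided that, before the jump,
$$\lambda_i-P\ge\Delta\qquad\text{and}\qquad\lambda_i-\lambda_k\ge\Delta\ \text{ for all }k\in\mathcal B_j\setminus B.\tag{17}$$
We bound the rate of requests that violate (17).

A violation caused by a campaign $k\notin B$ corresponds to the arc $e=(i\to k)$. A violation caused by a price $P=z\in Z_i$ corresponds to the arc $e=(i\to0)$ of that jump. In both cases the requests concerned have rate at most $\varepsilon_e$, and the relevant difference in (17) equals $\delta_e-a_e\cdot v$. The arc leaves $B$, so it is unlocked. There are two possibilities.

- If $t\ge\alpha_e/M$, then (12) and (15) give $\delta_e-a_e\cdot v>\delta_e/2\ge\Delta$. There is no violation.
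- If $t<\alpha_e/M$, then $\varepsilon_e\le t^{-1/2}$.

Every other violation has a price in $(\lambda_i-\Delta,p_i]\setminus Z_i$. By Assumption 1c, these requests have rate $O^*(|v|+1/t)$.

The total rate of violations is thus $O^*(t^{-1/2}+|v|)$. Without violations, the sum would grow at rate $\sum_{B\not\ni0}\rho(B)/(\sigma(B)t)=2\tilde\kappa(t)/t$. Using $\Delta\le K^2/t$ and (13), we obtain
$$\mathbb E\sum_\pi\big[h(\lambda^{\rm old},\pi)-h(\lambda^{\rm new},\pi)\big]\ge2J-O^*\Big(\int_M^Tt^{-3/2}\,dt\Big).$$
Together with (6) and (16), this gives $V\ge TC^*+J-O^*(M^{-1/2})$.

### D.4 Locked Arcs and Open Arcs

It remains to compare $J$ with the integral in the theorem. Suppose $e\in\Lambda_t\setminus E_t$. Then one of the following holds:

- $t\in[\alpha_e/M,\alpha_e]$;
- $\delta_e>0$ and $t\in[\delta_e^{-2},M\delta_e^{-2}]$;
- $\delta_e>0$, $t>M\delta_e^{-2}$, and $e$ is triggered.

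By (13), the last event has probability $O^*(1/(t\delta_e^2))$. Hence
$$\int_M^T\mathbb P(e\in\Lambda_t\setminus E_t)\,\frac{dt}t\le2\ln M+O^*(1/M).$$
Also by (13), the process has been halted by time $t>M$ with probability $O^*(1/t)$. Lemma 1 now gives
$$J\ge\int_1^T\frac{\kappa(t)}t\,dt-\frac{nL}2\ln M-L|E|\ln M-O^*(1/M).$$
This proves the lower bound. Comparing it with Appendix C shows that the strategy with schedule (5) is within $O(L|E|\ln K)$ of $V$. ∎

## E Remaining Proofs

### E.1 The Optimum in Hindsight

For every realization, any delivery of the contracts costs at least $p\cdot I-\sum_\pi h(p,\pi)$. Taking expectations gives $H\ge TC^*$.

For the upper bound, route the requests independently according to $\gamma$. Let campaign $i$ buy the $I_i$ cheapest among its routed requests and the outside supply. The $k$th cheapest price has the law of $Q_i(\Gamma_k/T)$, where $\Gamma_k$ is a sum of $k$ independent standard exponential variables. The densities of $\Gamma_1,\dots,\Gamma_{I_i}$ at a point $x$ add up to $\mathbb P(\Gamma_{I_i}>x)$. So the expected cost of campaign $i$ is
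$$T\,\mathbb E\int_0^{\Gamma_{I_i}/T}Q_i(x)\,dx.$$
This is the one-campaign case of the Poisson–exponential identity in [7]. The variable $\Gamma_{I_i}/T$ has mean $\rho_i$ and variance $\rho_i/T$. By (7), the expression is at most $T\int_0^{\rho_i}Q_i+L/2$. Summing over $i$ gives $H\le TC^*+nL/2$, which completes the proof of Theorem 1. ∎

### E.2 Proof of Proposition 1

Assumption 1 holds with $L=1$, $K=4$ and $\sigma_i=\frac12$. The outside arcs are closed for $t>16$. The only other possible arc is $1\to2$, with gap $\delta$ and volume $\omega p_1\in[\omega/2,\omega]$.

For $t>16$, we have $\kappa(t)=(1+\delta)/4$ when this arc is open and $\kappa(t)=(1+\delta)/2$ otherwise. The arc is open on a subset of $[1,T]$ of $dt/t$-measure
$$2\ln^+\frac{\omega p_1}{\max(\delta,T^{-1/2})}.$$
The claim follows from Theorem 1. ∎

### E.3 Proof of Proposition 4

Here $p_i=\frac12$, $\gamma_{ii}=1$ and $\sigma_i=1/n$. Assumption 1 holds with $L=1$ and $K=2n$, and $|E|=2n-1$. For $t\ge4n^2$, the open arcs are exactly the arcs $i\to1$, so $\kappa(t)=\frac14$. Theorem 1 and Lemma 1 give the first claim.

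For the second claim, use the time variable $\tau=t/n$ and put $\theta=1/18$. We apply Proposition 3 to $\lambda=p+v$, where $v_1=0$ and
$$v_i=2\theta\tau^{-1/2}+m_i,\qquad i\ge2,\quad \tau\ge1.$$
For $\tau<1$ we keep $v$ at its value at $\tau=1$.

The martingale $m_i$ starts at 0. It is *active* when $m_i\ge-\theta\tau^{-1/2}$ and it has never reached $\frac14$. It is constant while inactive. While active, it rises at rate $\theta/(2\tau)$, and drops by $\theta/\tau$ at each request of group $i$ with price at most $\frac12$. These requests have rate $\frac12$ in the new time unit.

This construction keeps $0\le v_i\le\frac12$. It follows that each drop contributes its full size to the sum in (6), and that $\Psi(v)=\sum_{i\ge2}v_i^2/(2n)$.

We have $\mathbb Em_i^2\le\theta^2/(2\tau)$. By the inequalities of Cantelli and Doob, $m_i$ is active with probability at least $1-\frac13-8\theta^2\ge\frac12$. For $\tau\ge1$, each $i\ge2$ therefore contributes to (6) at a rate of at least
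$$\frac\theta{4\tau}-\frac12\mathbb Ev_i^2\ge\frac{\theta-9\theta^2}{4\tau}=\frac1{144\,\tau}.$$
The interval $\tau<1$ subtracts at most $9\theta^2/4=1/144$. Integrating up to $\tau=T/n$ and summing over $i\ge2$ proves the claim. ∎
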